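\documentclass[12pt]{article}
\usepackage{lmodern,fullpage,microtype}
\usepackage[T1]{fontenc}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[title]{appendix}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\rN}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cT}{\mathcal{T}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\sdim}{sdim}
\DeclareMathOperator{\vecop}{vec}

\begin{document}

\title{Inference with Large Separable Correlation Matrices:\\
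A Sharp Threshold and Validity of the Bootstrap}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper develops high-dimensional likelihood theory for normal linear
regressions whose $r\times c$ responses have a separable correlation matrix and
unrestricted variances. Suppose $r$ and $c$ both grow and the two correlation
factors have eigenvalues bounded away from zero and infinity. Then there is a
sharp threshold for the residual degrees of freedom. It is the statistical
dimension of a cone determined by the true factors, and it lies between
$\max(r,c)/2$ and $\max(r,c)$. With probability tending to one, the likelihood
is unbounded any fixed fraction below the threshold. Any fixed fraction above,
it has exactly one stationary point, which estimates both factors consistently
and is the limit of block-coordinate ascent from every starting value. If $r$
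and $c$ are also of the same order, then in the latter range the likelihood ratio
statistic for separable covariance against separable correlation is
asymptotically normal under the null hypothesis, with an explicit shift. The
parametric bootstrap test has correct asymptotic size in that whole range. The
chi-squared test, with $n$ observations and a fixed number of predictors, does
so if and only if $n/\max(r,c)\to\infty$.
\end{abstract}

\noindent\textbf{Keywords:} Bartlett correction, coordinate ascent, Kronecker
product, parametric bootstrap, phase transition, statistical dimension

\section{Introduction}
Matrix-valued responses, such as measurements indexed by location and season,
often have too many entries for an unstructured covariance matrix to be
estimated. The usual remedy, a Kronecker product covariance matrix, forces every
variance to be a row effect times a column effect. \citet{ekvall} imposes the
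Kronecker structure on the correlations only, fits the model by maximum
likelihood, and recommends a bootstrap likelihood ratio test for choosing between
the two models. In the simulations reported there, the fitting algorithm succeeds
with surprisingly few observations, and the bootstrap holds its level when the
chi-squared test does not. This paper proves high-dimensional versions of both
findings and determines how few observations suffice.

Specifically, let $Y_1,\dots,Y_n\in\R^{r\times c}$ be independent, with
\begin{equation}\label{eq:model}
 \vecop(Y_i)\sim\rN(\mathcal B^\T x_i,\Sigma),\qquad \Sigma=D(C_2\otimes C_1)D .
\end{equation}
The nonrandom predictors $x_i$ span $\R^p$, the matrix $D$ is diagonal with
positive entries $d_{jk}$, and $C_1\in\R^{r\times r}$ and $C_2\in\R^{c\times c}$
are positive definite correlation matrices. Write
\[
 m=n-p\ge1,\qquad q=rc,\qquad N=\max(r,c).
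\]
Separable covariance is the submodel in which $D$ is also a Kronecker product.

That submodel is well understood. Its negative log-likelihood is geodesically
convex \citep{wiesel}, the sample sizes needed for existence and uniqueness are
known exactly \citep{drton,derksen}, and nearly optimal error bounds are
available \citep{franks,hecheng}. The likelihood ratio statistic against an
unstructured alternative is pivotal \citep{mitchell}; for testing covariance
separability in high dimensions, see \citet{masak}. Much of this theory uses that
the submodel is the orbit of a group, a structure that is lost when the variances
are freed. For \eqref{eq:model}, \citet{ekvall} states that a maximizer exists
when $m>rc$, proves that the algorithm is well defined and monotone when
$m\ge N$, and leaves a full analysis open.

The first contribution here is a phase transition at a number $\delta_*$ with
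$N/2\le\delta_*<N$, for well-conditioned factors and $\min(r,c)\to\infty$. Below
$\delta_*$ the likelihood is unbounded. Above it, existence, uniqueness, global
convergence of the algorithm, and consistency all hold. This includes sample sizes
for which, if $r=c$, the sample covariance matrix of every row and every column is
singular. The second contribution, for $r$ and $c$ of the same order, is the null
distribution of the likelihood ratio statistic down to the same threshold. The
statistic is not pivotal, and the numbers of tested and nuisance parameters can
both be of order $n^2$. The bootstrap is nevertheless valid.

The closest precedents concern logistic regression. \citet{candes} locate a
transition for existence using the conic geometry of \citet{gordon} and
\citet{almt}, and \citet{sur} show that the chi-squared approximation fails. Their
likelihood is concave, and existence is equivalent to a single conic condition.
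Here a conic condition gives only an obstruction, and the main work is to exclude
all other obstructions and all spurious stationary points. For classical
multivariate tests, \citet{hewilks} find the boundaries of validity of the
chi-squared approximation. The shift found below is a Bartlett correction
\citep{lawley}, and in fixed dimensions the bootstrap is known to make such
corrections automatically \citep{beran}.

\section{Likelihood-based inference in high dimensions}
All limits are along arbitrary sequences of models \eqref{eq:model}, in which
$n$, $p$, $r$, $c$, and the true parameters may vary. Nothing is assumed about
$\mathcal B$ or the sizes of the true variances. Proofs are in the appendices.

\subsection{Existence and uniqueness}
With $S_n$ the residual sum of squares and products matrix, the profile
log-likelihood is
\[
 \ell_n(D,C_1,C_2)=-\frac n2\log\det\Sigma-\frac12\tr(\Sigma^{-1}S_n).
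\]
One iteration of the algorithm of \citet{ekvall} maximizes $\ell_n$ over each
$d_{jk}$ in turn, then over positive definite $C_1$, and then over positive
definite $C_2$. It ends by moving the diagonals of the factors into $D$.

To see what can go wrong, suppose that in each of the $c$ columns of the response,
the residuals satisfy a linear relation, and that the $c$ coefficient vectors have
the same signs. A suitable $D$ turns these into one common relation, and the
likelihood diverges as $C_1$ becomes singular in that direction. The relevant
question is therefore whether $c$ random null spaces meet a common orthant.

The statistical dimension of a closed convex cone $\cK\subseteq\R^r$ is
$\sdim(\cK)=\E|\Pi_{\cK}g|^2$, where $\Pi_{\cK}$ is the Euclidean projection and
$g\sim\rN(0,I_r)$ \citep{almt}. For $s\in\{-1,1\}^r$, let
$O_s=\{z:s_jz_j\ge0\text{ for all }j\}$. For a positive definite correlation
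matrix $R$, and at the true $C_1$ and $C_2$, define
\[
 \delta(R)=\max_s\sdim(R^{1/2}O_s),\qquad \delta_*=\max\{\delta(C_1),\delta(C_2)\}.
\]

\begin{prop}\label{prop:delta}
If $R$ is $r\times r$, then $r/2\le\delta(R)\le r\{1-\lambda_{\min}(R)/2\}$.
\end{prop}

The results above the threshold assume that, for fixed $\epsilon\in(0,1)$ and
$\kappa\ge1$,
\begin{equation}\label{eq:assume}
 \min(r,c)\to\infty,\qquad m\ge(1+\epsilon)\delta_*,\qquad
 \kappa^{-1}I\preceq C_1,C_2\preceq\kappa I .
\end{equation}
The spectral and Frobenius norms are denoted by $\|\cdot\|$ and $\|\cdot\|_F$.

\begin{thm}\label{thm:mle}
(i) If $N\to\infty$ and $m\le(1-\epsilon)\delta_*$ for a fixed $\epsilon>0$, then
$\sup\ell_n=\infty$ with probability tending to one.

(ii) Under \eqref{eq:assume}, with probability tending to one, $\ell_n$ has
compact upper level sets and exactly one stationary point
$(\hat D,\hat C_1,\hat C_2)$. It is the global maximizer, and the iterates of the
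algorithm converge to it from every starting value. Moreover,
$\|\hat C_1-C_1\|+\|\hat C_2-C_2\|\to0$ in probability, and
\[
 \sum_{j,k}\Big(\sqrt{\frac mn}\frac{d_{jk}}{\hat d_{jk}}-1\Big)^2
 +c\|\hat C_1-C_1\|_F^2+r\|\hat C_2-C_2\|_F^2=O_P\Big(\frac{r^2+c^2}{m}\Big).
\]
\end{thm}

The ratio $r/c$ is unrestricted. Up to a constant, the rate is the number of
covariance parameters divided by $m$.

\subsection{Testing separable covariance}
Let $\Lambda$ be twice the difference between the suprema of $\ell_n$ under
separable correlation and under separable covariance. The nominal degrees of
freedom are $\nu=(r-1)(c-1)$.

Some notation is needed for the shift. Let $\cH\subset\R^q$ consist of the
vectorized arrays with zero row and column sums. Let $\cT$ be the space of
matrices $H\otimes I_r+I_c\otimes G$ with $G$ and $H$ symmetric, and let
$\tau=2\dim(\cT)/q$, so that $\tau\sim r/c+c/r$. With $\Pi_\cH$ and $\Pi_\cT$ the
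orthogonal projections and $\circ$ the elementwise product, put
\[
 C=C_2\otimes C_1,\quad M_*=C\circ C^{-1},\quad L=\Pi_\cH(I+M_*)^{-1},\quad
 \Omega=C^{-1/2}(L\circ C)C^{-1/2}.
\]
The rows of $C_i\circ C_i^{-1}$ sum to one, so $M_*$ commutes with $\Pi_\cH$ and
$L$ is symmetric. Let $\mu$ be the diagonal of $L$, and let $l_1=\sum_iL_{ii}$,
$l_2=\sum_iL_{ii}^2$, and $l_3=\sum_{i,i'}L_{ii'}^3$. Define
\begin{equation}\label{eq:beta}
 \beta=\tau(\nu-l_1)+l_1-\tfrac32l_2+\tfrac23l_3+\mu^\T L\mu
 +\tfrac12\|\Pi_\cT\Omega\|_F^2 .
\end{equation}

\begin{thm}\label{thm:lr}
Suppose \eqref{eq:assume} holds, $r/c$ is bounded away from zero and infinity,
and the true covariance matrix is separable. Then $\tau\nu/2\le\beta=O(N^2)$ and
\[
 \frac{(m/n)\Lambda-\nu-\beta/m}{\sqrt{2\nu}}\to\rN(0,1)\quad\text{in distribution}.
\]
\end{thm}

The parametric bootstrap compares $\Lambda$ with its distribution under the fitted
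separable covariance model. Fix $\alpha\in(0,1)$, and let $z_\alpha$ be the upper
$\alpha$ quantile of $\rN(0,1)$.

\begin{cor}\label{cor:tests}
Under the assumptions of Theorem~\ref{thm:lr}, the following hold.

(i) The Kolmogorov distance between the bootstrap distribution and the
distribution of $\Lambda$ tends to zero in probability. If the number of bootstrap
samples tends to infinity, the level $\alpha$ bootstrap test rejects with
probability tending to $\alpha$.

(ii) The level $\alpha$ test based on $\chi^2_\nu$ rejects with probability
\[
 \Pr\Big\{\rN(0,1)>\frac mn z_\alpha-\frac{\beta/m+p\nu/n}{\sqrt{2\nu}}\Big\}+o(1).
\]
This tends to $\alpha$ if and only if $(p+1)N/n\to0$.
\end{cor}

\section{Examples}
If both true factors are identity matrices, then $\delta_*=N/2$, the factor $1/2$
being that in the theorem of \citet{wendel}. Also, $L=\Pi_\cH/2$ and
$\beta\sim(r^2+c^2)/2+rc/3$. Take $r=c$, $p=1$, and $n/r\to a>1/2$. The size of
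the chi-squared test then tends to $\Pr\{\rN(0,1)>z_\alpha-7/(3\sqrt2a)\}$. For
$\alpha=0.05$ this is $0.50$, $0.21$, and $0.09$ when $a$ is $1$, $2$, and $5$.
The size of the bootstrap test tends to $0.05$ in each case.

Correlation raises the threshold. Suppose $R$ is block diagonal with $2\times2$
blocks of correlation $\rho$. Statistical dimension is additive over orthogonal
products, and it equals $1/2+\phi/\pi$ for a planar cone with angle $\phi$. The
widest orthant in a block has $\phi=\pi/2+\arcsin|\rho|$, so
\[
 \delta(R)=r\Big(\frac12+\frac{\arcsin|\rho|}{2\pi}\Big).
\]

\citet{ekvall} reports empirical existence thresholds of $8$, $5$, and $7$ for
$(r,c)=(2,9)$, $(3,6)$, and $(5,10)$. These lie between $N/2$ and $N$, although
the dimensions are too small for the asymptotic theory to predict them.

\section{Final remarks}
The condition $\min(r,c)\to\infty$ cannot simply be dropped: when $c=1$ the model
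is unstructured and $m\ge r$ is necessary. The location of the transition for
fixed $\min(r,c)\ge2$, and its width in general, are not determined here.
Theorem~\ref{thm:lr} covers only the null hypothesis and comparable dimensions.
Power, very unequal dimensions, tensor-valued responses, and tests against an
unstructured alternative require further work.

\begin{appendices}

\section{Proofs for the estimator}\label{app:mle}

\subsection{Notation and the lower bound}
Write $P$, $Q$, and $D_*$ for the true $C_1$, $C_2$, and $D$. Arrays
$x\in\R^{r\times c}$ are identified with their vectorizations, their powers are
taken elementwise, and $\one$ is the array of ones. The norms $|x|$, $|x|_1$, and
$|x|_\infty$ are the usual vector norms, and
\[
 |x|_*=\max\Big\{\max_j|x_{j\cdot}|/\sqrt c,\ \max_k|x_{\cdot k}|/\sqrt r\Big\}.
\]
The nuclear norm is $\|\cdot\|_1$. Constants implicit in $\lesssim$ depend only
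on $\kappa$ and $\epsilon$. The Schur product theorem is used in the following
form: if $U\succeq0$ and $aI\preceq V\preceq bI$, then
$a(I\circ U)\preceq U\circ V\preceq b(I\circ U)$.

The matrix $S=D_*^{-1}S_nD_*^{-1}/m$ is the Gram matrix of vectors
$y_{jk}\in\R^m$ whose $m$ coordinates form independent $\rN(0,C/m)$ arrays. Let
$E=S-C$. Let $y_{\cdot k}\in\R^{m\times r}$ and $y_{j\cdot}\in\R^{m\times c}$ have
the $y_{jk}$ as columns, and let $T(x)\in\R^{m\times c}$ have $k$th column
$y_{\cdot k}x_{\cdot k}$. For a symmetric $W\in\R^{q\times q}$, define
\[
 \Phi_W(x,x';G,H)=x^\T\{(H\otimes G)\circ W\}x'.
\]

Put $\Sigma^{-1}=(n/m)D_*^{-1}\diag(w)(B\otimes A)\diag(w)D_*^{-1}$, with
$A,B\succ0$ and $w$ a positive array. Up to a constant, $-2\ell_n/n$ is
\[
 f(A,B,w)=w^\T Mw-2\sum_{j,k}\log w_{jk}-c\log\det A-r\log\det B,
 \qquad M=(B\otimes A)\circ S .
\]
Two triples give the same $\Sigma$ exactly when they differ by a
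\emph{rescaling}, which multiplies $w_{jk}$ by $t_jt'_k$ and divides $A_{jj'}$ by
$t_jt_{j'}$ and $B_{kk'}$ by $t'_kt'_{k'}$, for positive vectors $t$ and $t'$.
For symmetric $G$ and $H$, define symmetric matrices $\Psi_1$ and $\Psi_2$ by
\[
 \Phi_S(w,w;G,H)=c\tr\{G\Psi_1(w,H)\}=r\tr\{H\Psi_2(w,G)\}.
\]
The likelihood equations are $\Psi_1(w,B)=A^{-1}$, $\Psi_2(w,A)=B^{-1}$, and
$Mw=1/w$. For $u\in\R^r$,
\begin{equation}\label{eq:psi}
 c\,u^\T\Psi_1(w,B)u=\|T(\diag(u)w)B^{1/2}\|_F^2,
\end{equation}
where $\diag(u)w$ is the array $(u_jw_{jk})$.

Two facts about cones are needed. The statistical dimensions of a closed convex
cone in $\R^r$ and its dual sum to $r$ \citep{almt}. Also, if $\Xi$ is a
$k\times r$ standard normal matrix, then \citep{gordon}
\begin{equation}\label{eq:gordon}
 \E\min\{|\Xi z|:z\in\cK,\ |z|=1\}\ge\sqrt{k-1}-\sqrt{\sdim(\cK)} .
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:delta}]
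With $\xi\sim\rN(0,R)$, the statistical dimension of $R^{1/2}O_s$ is
$\E\max_{z\in O_s}(2z^\T\xi-z^\T Rz)$. If the maximizer has support $\cI$, then
$z_\cI=R_{\cI\cI}^{-1}\xi_\cI$ and the maximum is
$\xi_\cI^\T R_{\cI\cI}^{-1}\xi_\cI$. Almost surely, $s_j$ is the sign of $z_j$
for $j\in\cI$ and the sign of $(Rz-\xi)_j$ otherwise. Thus $s\mapsto\cI$ is
injective, and hence a bijection. The average over $s$ of the statistical
dimensions is therefore the average size of a subset, which is $r/2$. This
counting argument is a special case of that in \citet{klivans}.

The dual cone is $R^{-1/2}O_s$. The same formula and
$z^\T R^{-1}z\le|z|^2/\lambda_{\min}(R)$ show that its statistical dimension is at
least $\lambda_{\min}(R)\tr(R^{-1})/2\ge\lambda_{\min}(R)r/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mle}(i)]
By symmetry, assume $\delta_*=\sdim(P^{1/2}O_s)$. If $y_{\cdot k}$ has no null
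vector in the interior of $O_s$, then by separation the row space of
$y_{\cdot k}P^{-1/2}$ meets the dual cone $P^{-1/2}O_s$ nontrivially. That row
space is distributed as the null space of an $(r-m)\times r$ standard normal
matrix. By \eqref{eq:gordon} and Gaussian concentration, for large $N$ the
probability is at most
\[
 \exp\{-(\sqrt{r-m-1}-\sqrt{r-\delta_*})^2/2\}\le\exp\{-(\delta_*-m-1)^2/(8N)\}.
\]
Since $\delta_*-m\ge\epsilon N/2$, a union bound over $k$ gives, with probability
tending to one, a positive $w$ with $T(\diag(s)w)=0$. Then
$f(I+tss^\T,I,w)=f(I,I,w)-c\log(1+rt)\to-\infty$ as $t\to\infty$.
\end{proof}

\subsection{Properties of the sample}
From now on \eqref{eq:assume} holds, so $m\ge N/2$. Two deterministic tools come
first.

\begin{lemma}\label{lem:weights}
Suppose that, for every $l$, any $l$ columns of a matrix $U$ form a matrix with at
least $al$ singular values no smaller than $b$. Then $\|U\pi\|_1\ge ab\tr\pi$ for
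every diagonal $\pi\succeq0$.
\end{lemma}

\begin{proof}
The columns with $\pi_{kk}>t$ show that $U\pi$ has at least
$a\,\#\{k:\pi_{kk}>t\}$ singular values no smaller than $bt$. Integrate over $t>0$.
\end{proof}

Next, let $\rho$ bound the norms of the blocks $(W_{jk,j'k'})_{k,j'}$, which pair
row $j$ of the array with column $k'$. For fixed $(j,k')$, the terms of $\Phi_W$
form a bilinear form of this block in the vectors $(x_{jk}H_{kk'})_k$ and
$(G_{jj'}x'_{j'k'})_{j'}$. The Cauchy--Schwarz inequality in $k'$ gives
\[
 |\Phi_W(x,x';G,H)|\le\rho\sum_j\Big(\sum_kx_{jk}^2|H_{k\cdot}|^2\Big)^{1/2}
 \Big(\sum_{j'}G_{jj'}^2|x'_{j'\cdot}|^2\Big)^{1/2}.
\]
Only the parts of the blocks on the supports of $x_{j\cdot}$ and $x'_{\cdot k'}$
enter. Hence $|\Phi_W(x,x';G,H)|/\rho$ is at most each of
\begin{equation}\label{eq:cross}
 |x||x'|\|G\|\|H\|,\qquad \sqrt c\,|x||x'|_*\|G\|_F\|H\|,\qquad
 \sqrt q\,|x|_*|x'|_*\|G\|_F\|H\|_F .
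\end{equation}
The same bounds hold with rows and columns interchanged. Taking $x$ supported on
one row or one column also gives
\begin{equation}\label{eq:cross2}
 |\{(H\otimes G)\circ W\}x'|_*\le\rho|x'|_*\|G\|\|H\| .
\end{equation}

\begin{lemma}\label{lem:sample}
For every $\eta>0$ there is a $\theta>0$ such that, with probability tending to
one, the following hold for all values of the arguments, and also with rows and
columns interchanged.
\begin{enumerate}
\item[(a)] $(u'\otimes u)^\T S(u'\otimes u)\lesssim|u|^2|u'|^2$ for $u\in\R^r$
and $u'\in\R^c$.
\item[(b)] $\|E_{\cI\cJ}\|\le\eta$ if each of $\cI$ and $\cJ$ is a set of at most
$\theta N$ cells within one row or one column of the array.
\item[(c)] $|\Phi_E(x,x;1_r1_r^\T,H)|\le\eta|x|^2\|H\|$ if $x$ has at most
$\theta N$ nonzero rows and at most $\theta N$ nonzero columns.
\item[(d)] $|\Phi_E(x,x';G,H)|\le o(q)|x|_*|x'|_*\|G\|\|H\|$, with $o(q)$ nonrandom.
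\item[(e)] $|x|^2\lesssim\|T(x)V^{-1/2}\|_F^2+N^{-1}\max_k|x_{\cdot k}|_1^2$ if all
columns of $x$ lie in one orthant and $V\succ0$ has diagonal entries at most one.
\item[(f)] $|\Phi_E(x,\one;G,Q^{-1})|\lesssim|x|\|G\|_F$.
\end{enumerate}
\end{lemma}

By (a), $\|T(x)\|_F\lesssim|x|$, and $\rho\lesssim1$ for both $W=S$ and $W=E$.
Only (e) uses the exact value of $\delta_*$.

\begin{proof}
For a fixed matrix $F$, the Hanson--Wright inequality gives
\begin{equation}\label{eq:hw}
 |\tr(FE)|\lesssim\|F\|_F\sqrt{t/m}+\|F\|t/m
\end{equation}
with probability at least $1-2e^{-t}$. Suppose $F$ is multilinear in at most four
arguments, ranging over unit balls of normed spaces of total dimension $d$. By
using $1/8$-nets, \eqref{eq:hw} holds uniformly, with $t$ replaced by $d+t$ and
the norms of $F$ replaced by their suprema.

\emph{Parts (a), (b), and (f).} Rank-one matrices $F$ give (a). They also give
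(b), with bound of order $\{\theta\log(e/\theta)\}^{1/2}$, since there are at most
$4N^2(e/\theta)^{2\theta N}$ pairs of sets. For (f), take
$F=\{\diag(u')Q^{-1}\}\otimes e_ju^\T$ and $t=N$. This shows that row $j$ of $x$
contributes at most a constant times $|x_{j\cdot}||G_{j\cdot}|$, for all $j$. Now
sum over $j$.

\emph{Part (c).} Fix at most $\theta N$ rows and $l\le\theta N$ columns. Consider
$q\times l$ matrices $X$ with columns $e_k\otimes u_k$, where $|u_k|\le1$ and
$u_k$ is supported on the chosen rows. Take $F=XHX'^\T$, with $X'$ of the same
form and $\|H\|\le1$. Then $\|F\|\le1$, $\|F\|_F\le\sqrt l$, and $d\le3l\theta N$.
Given $\zeta\in(0,1)$, a union bound shows that, for small $\theta$,
$\|X^\T EX\|_1\le\zeta^2l$ for all choices.

Now take the $u_k$ to be the normalized nonzero columns of $x$, and let $\pi$ be
diagonal with entries $|x_{\cdot k}|$. The matrix $I+X^\T EX/\kappa^2$ is positive
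semidefinite; let $U$ be its square root. Every $l\times l$ principal submatrix of
$U^2$ has at most $\zeta l$ eigenvalues below $1-\zeta$. By
Lemma~\ref{lem:weights}, some orthogonal $O$ satisfies
$\tr(O^\T U\pi^2)=\|U\pi^2\|_1\ge(1-\zeta)^2|x|^2$. The case $l=1$ gives
$\|U\pi\|_F^2\le(1+\zeta)|x|^2$. Thus $\|(U-O)\pi\|_F^2\le5\zeta|x|^2$, and
\[
 \|\pi X^\T EX\pi\|_1=\kappa^2\|\pi(U^\T U-O^\T O)\pi\|_1\le6\kappa^2\sqrt\zeta\,|x|^2 .
\]
For small $\zeta$ this is (c).

\emph{Part (d).} Let all four norms be at most one. Split $x$ and $x'$ into their
entries larger than $\theta^{-1/2}$ in absolute value and the rest. The large
parts have at most $\theta N$ nonzero entries in each row and column, so by (b)
and \eqref{eq:cross} their joint contribution is at most $\eta q$. In the other
terms, one array is bounded by $\theta^{-1/2}$, and the other has Euclidean norm
at most $\sqrt q$ and entries at most $\min(r,c)^{1/2}$. The corresponding
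$F=\diag(x)(H\otimes G)\diag(x')$ has $\|F\|_F^2\le q/\theta$ and
$\|F\|^2\le\min(r,c)/\theta$, and $d\le4N^2$. These terms are therefore of order
$q\{\theta\min(r,c)\}^{-1/2}$. Since $\eta$ is arbitrary, (d) follows.

\emph{Part (e).} For an orthogonal projection $\Pi$ of rank $d\ge0$ on $\R^m$, let
\[
 \phi_k(s,\Pi)=\min\{|(I-\Pi)y_{\cdot k}z|:z\in O_s,\ |P^{1/2}z|=1\}.
\]
By \eqref{eq:gordon} and \eqref{eq:assume}, there are constants $a>0$ and
$0<b\le1/(2\kappa)$ such that $\E\phi_k\ge4b$ whenever $d+1\le am$. A sum of $l$
of the $\phi_k$ is a Lipschitz function of independent standard normal variables,
with constant $(\kappa l/m)^{1/2}$. It is therefore at most $2bl$ with probability
at most $\exp(-2b^2ml/\kappa)$. There are at most $2^{r+c}\le16^m$ choices of $s$
and the set of columns. On the event in (a), a net of $e^{O(md)}$ projections
approximates every $\phi_k$ to within $b$. Hence there is an integer $K_0\ge2/a$
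such that, with probability tending to one,
\begin{equation}\label{eq:few}
 \#\{k:\phi_k(s,\Pi)\le b\}<K_0(d+1)\quad\text{for all $s$, $d$, and $\Pi$}.
\end{equation}
Here the union bound is needed only when $K_0(d+1)\le c$, which implies $d+1\le am$.

Discard the zero columns of $x$, and put $\pi_k=|P^{1/2}x_{\cdot k}|$ and
$t_k=y_{\cdot k}x_{\cdot k}/\pi_k$. Call $k$ exceptional if $|t_k|\le b$. By
\eqref{eq:few}, fewer than $K_0$ indices are exceptional. Suppose $l$ of the other
$t_k$ form a matrix with exactly $d$ singular values above $b$. Then $d\ge1$, and
\eqref{eq:few} applied to the leading singular subspace gives $l\le2K_0d$. Let
$\pi$ be diagonal with entries $\pi_k$, replaced by zero at exceptional indices.
Lemma~\ref{lem:weights} gives
\[
 \tr\pi^2\lesssim\|T(x)\pi\|_1\le\|T(x)V^{-1/2}\|_F\|V^{1/2}\pi\|_F
 \le\|T(x)V^{-1/2}\|_F(\tr\pi^2)^{1/2},
\]
which bounds the nonexceptional columns. For an exceptional column $z$, let $z'$
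be $z$ with its $\lfloor\theta N\rfloor$ largest entries in absolute value set to
zero, where $\theta$ corresponds to $\eta=1/(2\kappa)$. By (a) and (b),
\[
 (4\kappa)^{-1/2}|z|\ge|y_{\cdot k}z|\ge(2\kappa)^{-1/2}|z|-O(|z'|).
\]
Thus $|z|^2\lesssim|z'|^2\le|z|_1^2/(\theta N)$.
\end{proof}

In what follows, (a)--(f) are assumed to hold and $\min(r,c)$ is large.

\subsection{Existence}
Call $(A,B,w)$ \emph{nearly stationary} if $w\circ Mw\ge1/2$ elementwise and
\[
 A^{-1}/2\preceq\Psi_1(w,B)\preceq2A^{-1},\qquad
 B^{-1}/2\preceq\Psi_2(w,A)\preceq2B^{-1}.
\]
This property is invariant under rescaling.

\begin{lemma}\label{lem:apriori}
Every nearly stationary point can be rescaled so that
\begin{equation}\label{eq:apriori}
 \|A\|+\|A^{-1}\|+\|B\|+\|B^{-1}\|+|w|_*+|1/w|_*\lesssim1 .
\end{equation}
This remains true with $S$ replaced by $S+\lambda I$, uniformly in
$0\le\lambda\le1/N$.
\end{lemma}

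\begin{proof}
Only (a), (c), (d), and (e) are used. These persist, with minor changes of
constants, when $y_{jk}$ is replaced by $(y_{jk},\sqrt\lambda e_{jk})\in\R^{m+q}$,
which covers the last claim. Each step is also applied with rows and columns
interchanged. Let $K\ge2$ be a large constant, fixed in Step 5; implicit constants
do not depend on it.

\emph{Step 1.} Let $v_{jk}=w_{jk}(A_{jj}B_{kk})^{1/2}$, which is invariant under
rescaling. Rescale so that $A$ and $B$ have unit diagonals, and hence $w=v$. With
$x=\diag(Ae_j)w$, one has $(Mw)_{jk}=y_{jk}^\T T(x)Be_k$. By \eqref{eq:psi},
$\|T(x)B^{1/2}\|_F^2\le2c$. Thus, for every $u'\in\R^c$,
\[
 \sum_ku'_k(Mw)_{jk}\le\|y_{j\cdot}\diag(u')B^{1/2}\|_F\sqrt{2c}\lesssim|u'|\sqrt c .
\]
Since $1/w\le2Mw$, it follows that $|1/v|_*\lesssim1$.

\emph{Step 2.} In Steps 2--4, rescale so that $A^{-1}$ and $B^{-1}$ have unit
diagonals. The diagonal entries of $\Psi_1$ and $\Psi_2$ are then at least $1/2$,
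so (a) and the Schur product theorem give
\begin{equation}\label{eq:mass}
 \sum_kw_{jk}^2B_{kk}\gtrsim c,\qquad\sum_jw_{jk}^2A_{jj}\gtrsim r .
\end{equation}
Next, use a capped version of the scaling of \citet{sinkhorn}. For
$\sigma\in(0,1]^c$, let $\omega_j=c^{-1}\sum_k\sigma_kw_{jk}^2$, and choose
$\sigma$ to minimize $r^{-1}\sum_j\log\omega_j-Kc^{-1}\sum_k\log\sigma_k$. A
minimizer exists by Jensen's inequality, since $K>1$. The array
$\tilde w_{jk}^2=\sigma_kw_{jk}^2/\omega_j$ has row means one. By the optimality
conditions, its column means are at most $K$, with equality if $\sigma_k<1$. In
particular, $\sigma_k<1$ for at most $c/K$ columns.

Apply (e) with $x_{jk}=u_jw_{jk}\sqrt{\sigma_k}$ and
$V=\diag(\sigma)^{1/2}B^{-1}\diag(\sigma)^{1/2}$. Here
$|x|^2=c\sum_j\omega_ju_j^2$ and $|x_{\cdot k}|_1^2\le Kr\sum_j\omega_ju_j^2$,
while $\|T(x)V^{-1/2}\|_F^2\le2c\,u^\T A^{-1}u$ by \eqref{eq:psi}. Since
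$K/c\to0$, this gives $\sum_j\omega_ju_j^2\lesssim u^\T A^{-1}u$. With $\sigma'$
and $\omega'$ defined by interchanging rows and columns, it follows that
\begin{equation}\label{eq:tilde}
 \|\diag(\omega)^{1/2}A\diag(\omega)^{1/2}\|\lesssim1,\qquad
 \|\diag(\omega')^{1/2}B\diag(\omega')^{1/2}\|\lesssim1 .
\end{equation}

\emph{Step 3.} Let $\tilde A$ be the first matrix in \eqref{eq:tilde}, and let
$\Pi$ be an orthogonal projection supported on $\{k:\sigma_k=1\}$. By (d),
\[
 2r\tr(\Pi B^{-1})\ge\Phi_S(\tilde w,\tilde w;\tilde A,\Pi)
 \ge\kappa^{-2}\sum_{j,k}w_{jk}^2A_{jj}\Pi_{kk}-o(q).
\]
By \eqref{eq:mass}, $\tr(\Pi B^{-1})\ge2\gamma\tr\Pi-o(c)$ for a constant
$\gamma>0$ not depending on $K$. Hence $B$ has at most $c/K+o(c)$ eigenvalues
above $1/\gamma$. Let $B_1$ be the corresponding part of its spectral
decomposition. If $B_{kk}>2/\gamma$, then $B_{kk}\le2(B_1)_{kk}$. Thus
\eqref{eq:tilde} gives
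\begin{equation}\label{eq:badmass}
 \sum_{k:B_{kk}>2/\gamma}\omega'_kB_{kk}\le2\tr\{\diag(\omega')B_1\}
 \lesssim\operatorname{rank}(B_1)\lesssim c/K .
\end{equation}

\emph{Step 4.} Call column $k$ good if $\sigma_k=1$ and $B_{kk}\le2/\gamma$, and
define good rows similarly. By \eqref{eq:mass},
\[
 \sum_k\omega'_kB_{kk}=r^{-1}\sum_j\sigma'_j\sum_kw_{jk}^2B_{kk}\gtrsim c,
\]
and each summand on the left is bounded by \eqref{eq:tilde}. For large $K$,
\eqref{eq:badmass} therefore shows that the number of good columns is
$\gtrsim c$. Step 1 and the Cauchy--Schwarz inequality now give, for every $j$,
\begin{equation}\label{eq:good}
 1\lesssim c^{-1}\sum_{k\text{ good}}v_{jk}^2\lesssim\omega_jA_{jj}\lesssim1 .
\end{equation}
Similarly, $\omega'_kB_{kk}\gtrsim1$ for every $k$. By \eqref{eq:badmass}, the set
$\cJ$ of columns that are not good has size $\lesssim c/K$. The corresponding set
$\cI$ of rows has size $\lesssim r/K$.

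\emph{Step 5.} Return to the scaling in which $w=v$. By \eqref{eq:tilde} and
\eqref{eq:good}, $\|A\|+\|B\|\lesssim1$. Also, $(A^{-1})_{jj}\lesssim1$ for
$j\notin\cI$. Take $\eta$ in (c) so that $\eta\|B\|\le\kappa^{-2}/2$, and fix $K$
so that $\cI$ and $\cJ$ have at most $\theta N$ elements. If $\cI'$ is $\cI$ or a
single row and $x$ is supported on $\cI'\times\cJ$, then (c) gives
$\|T(x)B^{1/2}\|_F^2\ge\kappa^{-2}|x|^2/2$. Split $\diag(u)w$ into its parts on
and off $\cI'\times\cJ$. By \eqref{eq:psi} and the triangle inequality,
\[
 \sum_ju_j^2|w_{j\cdot}|^2\lesssim c\,u^\T A^{-1}u
 +\sum_{(j,k)\notin\cI'\times\cJ}u_j^2w_{jk}^2 .
\]
For $j\notin\cI$, take $u=e_j$ and $\cI'=\{j\}$; then \eqref{eq:good} gives
$|w_{j\cdot}|^2\lesssim c$. For $j\in\cI$, take $u=Ae_j$ and $\cI'=\cI$. Now
$u_j=u^\T A^{-1}u=1$ and $|u|\lesssim1$, and each row of $w^2$ has sum
$\lesssim c$ off $\cI\times\cJ$. Again $|w_{j\cdot}|^2\lesssim c$. Thus
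$|w|_*\lesssim1$, and \eqref{eq:psi} gives
$\|A^{-1}\|\le2\|\Psi_1(w,B)\|\lesssim1$.
\end{proof}

\begin{lemma}\label{lem:compact}
The upper level sets of $\ell_n$ are compact.
\end{lemma}

\begin{proof}
Let $f_\lambda\ge f$ be the objective with $S+\lambda I$ in place of $S$. For
$\lambda>0$ it has a minimizer, since $S+\lambda I\succ0$ and the model is closed
in the positive definite cone. By Lemma~\ref{lem:apriori}, the minimizers can be
taken in one compact set for all small $\lambda$. Thus
$f=\lim_{\lambda\to0}f_\lambda$ is bounded below.

The rest follows the argument of \citet{caklovic}. Use the complete Riemannian
metric
\[
 \|A^{-1/2}\,dA\,A^{-1/2}\|_F^2+\|B^{-1/2}\,dB\,B^{-1/2}\|_F^2+|dw/w|^2,
\]
for which rescalings are isometries. A point where the gradient of $f$ has norm
at most $1/2$ is nearly stationary. By the variational principle of
\citet{ekeland}, every point is within distance $2(f-\inf f)$ of such a point. Up
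to rescaling, each lower level set of $f$ is therefore within a bounded distance
of the compact set \eqref{eq:apriori}.
\end{proof}

\subsection{Uniqueness and accuracy}
First, note that
\begin{equation}\label{eq:expander}
 |\Phi_E(\one,\one;G,H)|\le o(\sqrt q)\|G\|_F\|H\|_F .
\end{equation}
Indeed, by (a) the left side is $\lesssim\|G\|_1\|H\|_1$. If $\|G\|_F=1$, then $G$
is the sum of a matrix with spectral norm at most $t/\sqrt r$ and one with nuclear
norm at most $\sqrt r/t$. Split $H$ in the same way, apply (d) to the two first
parts, and let $t$ grow slowly. A bound of this kind is also central in
\citet{franks}.

Call $(A,B,w)$ \emph{balanced} if $w-\one\in\cH$ and $\tr(AP)=r$.

\begin{lemma}\label{lem:average}
Every stationary point can be rescaled to be balanced and to satisfy
\eqref{eq:apriori} and
\begin{equation}\label{eq:average}
 \|A-P^{-1}\|_F=o(\sqrt r),\qquad\|B-Q^{-1}\|_F=o(\sqrt c).
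\end{equation}
\end{lemma}

\begin{proof}
Start from \eqref{eq:apriori}, so that the arithmetic and geometric means of every
row and column of $w$ are of order one. Minimize the mean of $t_jt'_kw_{jk}$
subject to $\prod t_j=\prod t'_k=1$. The minimum is of order one, and every row
and column has that mean. The inequality between arithmetic and geometric means
gives $t_j,t'_k\lesssim1$, and the row and column means then give
$t_j,t'_k\gtrsim1$. Two bounded scalar adjustments now balance the point and
preserve \eqref{eq:apriori}.

Let $g=\{(B\otimes A)\circ E\}w$. By \eqref{eq:cross2}, $|g|_*\lesssim1$, so (d)
gives $|g|^2=\Phi_E(g,w;A,B)=o(q)$. Let $u$ minimize
$u^\T(A\circ P)u-2\sum\log u_j$, define $u'$ similarly from $B\circ Q$, and put
$w_0=uu'^\T$. With $M_0=(B\circ Q)\otimes(A\circ P)$, one has $M_0w_0=1/w_0$, so
\[
 M_0(w-w_0)+g=1/w-1/w_0 .
\]
The right side has nonpositive inner product with $w-w_0$, and
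$\lambda_{\min}(M_0)\gtrsim1$. Thus $|w-w_0|\lesssim|g|$. A positive matrix with
all row and column means one has $\one$ as a best rank-one approximation, so
$|w-\one|\le|w-w_0|=o(\sqrt q)$.

By \eqref{eq:cross}, \eqref{eq:expander}, and the likelihood equations,
$\|B^{-1}-Q\tr(AP)/r\|_F=o(\sqrt c)$ and $\|A^{-1}-P\tr(BQ)/c\|_F=o(\sqrt r)$.
The first relation gives the claim for $B$, and hence $\tr(BQ)/c\to1$. The second
then gives the claim for $A$.
\end{proof}

A direction $(G,H,z)$ is \emph{admissible} if $G$ and $H$ are symmetric,
$\tr(GP)=0$, and $z\in\cH$. Write $\Delta=\sqrt c\|G\|_F+\sqrt r\|H\|_F$.

\begin{lemma}\label{lem:orth}
Suppose $\|A\|+\|B\|\lesssim1$, \eqref{eq:average} holds, and $|w-\one|_*=o(1)$.
Uniformly over admissible directions,
\[
 \Phi_S(w,w;G,H)=o(\Delta^2),\qquad
 |\Phi_S(z,w;G,B)|+|\Phi_S(z,w;A,H)|=o(|z|\Delta).
\]
\end{lemma}

\begin{proof}
By \eqref{eq:cross}, one may replace $w$ by $\one$. The first claim follows from
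\eqref{eq:expander} and $\Phi_C(\one,\one;G,H)=\tr(GP)\tr(HQ)=0$. By (a), entry
$(j,k)$ of $\{(F\otimes G)\circ S\}\one$ is $O(|G_{j\cdot}||F_{k\cdot}|)$. Hence
replacing $B$ by $Q^{-1}$ changes $\Phi_S(z,\one;G,B)$ by $o(|z|\Delta)$. Finally,
$\Phi_C(z,\one;G,Q^{-1})=\sum_{j,k}z_{jk}(GP)_{jj}=0$, and (f) bounds the rest.
The other term is symmetric.
\end{proof}

\begin{lemma}\label{lem:compare}
Let $(A,B,w)$ be a stationary point as in Lemma~\ref{lem:average}. Let
$(A',B',w')$ be balanced, satisfy \eqref{eq:apriori} and \eqref{eq:average}, and
have $|w'-\one|_*=o(1)$. Suppose the derivative of $f$ at $(A',B',w')$ is at most
$\rho_0|z|+\rho_1\Delta$ in every admissible direction. Then
$(G,H,z)=(A-A',B-B',w-w')$ satisfies
\[
 |z|\lesssim\rho_0+o(\rho_1),\qquad\Delta\lesssim\rho_0+\rho_1 .
\]
\end{lemma}

\begin{proof}
The difference between the derivatives of $f$ at the two points, in direction
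$(G,H,0)$, is
\begin{multline*}
 c\tr(GA'^{-1}GA^{-1})+r\tr(HB'^{-1}HB^{-1})+2\Phi_S(w',w';G,H)\\
 +\Phi_S(z,w+w';G,B)+\Phi_S(z,w+w';A,H).
\end{multline*}
It is at most $\rho_1\Delta$, so Lemma~\ref{lem:orth} and \eqref{eq:cross} give
$\Delta\lesssim\rho_1+|z|$. Half the difference in direction $(0,0,z)$ is
\[
 z^\T Mz+z^\T(1/w'-1/w)+\Phi_S(z,w';G,B)+\Phi_S(z,w';A',H).
\]
The second term is nonnegative. By (b), the diagonal entries of $S$ are at least
$1/2$, so $\lambda_{\min}(M)\gtrsim1$. Thus $|z|\lesssim\rho_0+o(\Delta)$. Combine
the two bounds.
\end{proof}

One more estimate is needed. Theorem 2.1 of \citet{levina} gives
$\E\|F\circ E\|\lesssim\|F\|\log^3(2q)/\sqrt m$ for fixed symmetric $F$. Together
with the Schur product theorem, this shows that, uniformly in $A$ and $B$,
\begin{equation}\label{eq:mask}
 \|(B\otimes A)\circ S-M_*\|\lesssim\|B\otimes A-C^{-1}\|+o_P(1).
\end{equation}

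\begin{proof}[Proof of Theorem~\ref{thm:mle}(ii)]
By symmetry, assume $r\le c$. Lemma~\ref{lem:compare} is applied twice.

\emph{A reference point.} Let $\bar Q=\Psi_2(\one,P^{-1})$. This is a sample
covariance matrix with mean $Q$ and $mr$ degrees of freedom, so
$\|\bar Q-Q\|=o_P(1)$ and $r\|\bar Q-Q\|_F^2=O_P(c^2/m)$. Put $A'=P^{-1}$,
$B'=\bar Q^{-1}$, $M'=(B'\otimes A')\circ S$, and $\bar E=S-\bar Q\otimes P$.

Multiply the $m$ arrays formed by the coordinates of the $y_{jk}$ by $P^{-1/2}$,
and stack them. The result is $\sqrt r\,U\bar Q^{1/2}$, where $U$ is uniform on the
$mr\times c$ matrices with orthonormal columns and is independent of $\bar Q$. The
vector $\sqrt{mr}\vecop(U)$ is centered and isotropic, and its $1$-Lipschitz
functions have sub-Gaussian deviations with an absolute constant
\citep[Theorem 5.17]{meckes}. Such vectors satisfy the Hanson--Wright inequality
\citep[Theorem 2.3]{adamczak}. Thus \eqref{eq:hw} holds for $\bar E$,
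conditionally on any $\bar Q$ close to $Q$.

Let $e=M'\one-\one=\{(B'\otimes A')\circ\bar E\}\one$, $h=-Le$, and $w'=\one+h$.
Each entry of $h$ has the form $\tr(F\bar E)$ with $\|F\|_F\lesssim1$. Hence
$|h|_\infty=o_P(1)$ and $|h|=O_P(\sqrt{q/m})$. Since $1/w'=\one-h+h^2/w'$,
\[
 \Pi_\cH(M'w'-1/w')=\Pi_\cH\{(M'-M_*)h-h^2/w'\}.
\]
By \eqref{eq:mask}, one can take $\rho_0=o_P(\sqrt{q/m})$. At $(A',B',\one)$ the
derivative in $B$ vanishes. The entries of $\Psi_1(\one,B')-P$ have conditional
second moments $\lesssim1/(mc)$, so $c\|\Psi_1(\one,B')-P\|_F^2=O_P(r^2/m)$. By
\eqref{eq:cross}, replacing $\one$ by $w'$ adds $O(|h|)$ to $\rho_1$. Thus one can
take $\rho_1=O_P(\sqrt{q/m})$.

\emph{Uniqueness.} By Lemma~\ref{lem:compare} and $q/m\le2r$, all balanced
stationary points satisfy $|w-w'|=o_P(\sqrt r)$, and hence $|w-\one|_*=o_P(1)$,
uniformly. Any one of them can therefore serve as the reference point, with
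$\rho_0=\rho_1=0$. So they all coincide. Lemma~\ref{lem:compact} shows that one
exists and is the global maximizer.

\emph{Accuracy.} The first application of Lemma~\ref{lem:compare} also gives
\[
 |w-\one|^2+c\|A^{-1}-P\|_F^2+r\|B^{-1}-Q\|_F^2=O_P(c^2/m).
\]
The stated rate follows, because $\hat C_1$ and $\hat C_2$ are the correlation
matrices of $A^{-1}$ and $B^{-1}$, and
$\sqrt{m/n}\,d_{jk}/\hat d_{jk}=w_{jk}\{(A^{-1})_{jj}(B^{-1})_{kk}\}^{-1/2}$. By
\eqref{eq:psi} and (a),
\[
 \|A^{-1}-\Psi_1(\one,Q^{-1})\|\lesssim|w-\one|_*+\|B-Q^{-1}\|_1/c=o_P(1).
\]
The matrix $\Psi_1(\one,Q^{-1})$ is a sample covariance matrix with mean $P$ and
$mc$ degrees of freedom. Thus $\|A^{-1}-P\|=o_P(1)$, and likewise for $B$.

\emph{The algorithm.} Since $f$ is bounded below, $\Psi_1(w,B)$ and $\Psi_2(w,A)$
are nonsingular at every point. Each block update is thus unique and continuous,
and an iteration strictly increases $\ell_n$ except at a stationary point. The
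iterates stay in a compact set by Lemma~\ref{lem:compact}. By continuity, an
iteration started at a limit point does not increase $\ell_n$. Every limit point
is therefore the unique stationary point.
\end{proof}

\section{Proofs for the likelihood ratio test}
The assumptions of Theorem~\ref{thm:lr} are now in force, and constants may also
depend on the bounds for $r/c$.

\subsection{Expansion of the objective}
Parameterize balanced points by
\[
 w=\one+h,\qquad A=P^{-1/2}(I+G)P^{-1/2},\qquad B=Q^{-1/2}(I+H)Q^{-1/2},
\]
where $h\in\cH$ and $\tr G=0$. Let $Z=H\otimes I+I\otimes G$ and
$\vartheta=(h,Z)\in\cH\times\cT$, with $|\vartheta|^2=|h|^2+\|Z\|_F^2$. The null
model is $h=0$. Put $\cE=C^{-1/2}EC^{-1/2}$ and $X=X(h)=C^{-1/2}\diag(h)C^{1/2}$.
For all arrays $h$ and $h'$,
\begin{equation}\label{eq:X}
 X(h)X(h')=X(h\circ h'),\qquad\tr X(h)=\one^\T h,\qquad
 \tr\{X(h)X(h')^\T\}=h^\T M_*h'.
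\end{equation}
For $h\in\cH$, both partial traces of $X(h)$ vanish. Up to a constant,
\begin{multline*}
 f=\tr\{(I+Z+H\otimes G)(I+X)(I+\cE)(I+X)^\T\}\\
 -2\log\det(I+X)-c\log\det(I+G)-r\log\det(I+H).
\end{multline*}
Group the terms that depend on $\vartheta$ by their total degree in
$(\vartheta,\cE)$. Those of degree one cancel. With $e=(C^{-1}\circ E)\one$, those
of degree two are
\[
 2e^\T h+h^\T(I+M_*)h+\tr(Z\cE)+\|Z\|_F^2/2 .
\]
Let $\cF$ be the Hessian of this quadratic. Its minimizer is
$\vartheta_1=(-Le,-\Pi_\cT\cE)$. The terms of degrees three and four that involve
$h$, and those of degree three that do not, are
\begin{align*}
 \psi_3&=2\tr(ZX\cE)+2\tr\{(H\otimes G)X\}+\tr(ZXX^\T)+\tr(X\cE X^\T)-\tfrac23\tr X^3,\\
 \psi_4&=2\tr\{(H\otimes G)X\cE\}+\tr\{(H\otimes G)XX^\T\}+\tr(ZX\cE X^\T)+\tfrac12\tr X^4,\\
 \chi_3&=\tr\{(H\otimes G)\cE\}-\tfrac c3\tr G^3-\tfrac r3\tr H^3 .
\end{align*}
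Evaluating everything at $\vartheta_1$, define $g=\nabla(\psi_3+\chi_3)$,
$V_2=e^\T Le$, $V_3=-\psi_3$, and
\[
 V_4=-\psi_4+\tfrac14(\nabla_h\psi_3)^\T L\nabla_h\psi_3
 +\tfrac12\|\nabla_Z\psi_3\|_F^2+\langle\nabla_Z\psi_3,\nabla_Z\chi_3\rangle .
\]
Write $U\prec a$ if $(\E|U|^k)^{1/k}=O(N^\eta a)$ for all $k\ge1$ and $\eta>0$.
By Gaussian hypercontractivity, it suffices to check $k=2$ when $U$ is a
polynomial of bounded degree in normal variables.

\begin{lemma}\label{lem:moments}
At $\vartheta_1$, a term of fixed degree $k$ in $f$ is $\prec N^2m^{-k/2}$, and a
term of degree $k$ in $\nabla f$ is $\prec Nm^{-k/2}$. Moreover,
$|\nabla_h\psi_3|_\infty\prec1/m$ and $\var(V_3)+\var(V_4)=o(N^2/m^2)$. Up to
$o(N^2/m^2)$, the means of $V_4$ and $|g|^2$ are unchanged if $\cE$ is replaced by
a normal matrix with the same covariance.
\end{lemma}

\begin{proof}
Write $\cE=m^{-1}\sum_i(\xi_i\xi_i^\T-I)$, with $\xi_i$ independent and standard
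normal. A term of degree $k$ is $m^{-k}\sum F_{i_1\dots i_k}$, where the kernel
$F$ is multilinear in the centered summands. The expected product and the
covariance of two kernels both vanish if some index occurs only once among their
$2k$ indices. The second moment and the variance of the term are therefore at most
$O(m^{-k})$ times the largest second moment and variance of a kernel. For $k=4$,
the mean differs from its normal counterpart by $O(m^{-3}\max\E|F|)$. It remains
to bound kernels, in which each copy of $h$, $G$, or $H$ is computed from a single
observation.

Call a polynomial map of boundedly many $\xi_i$ \emph{regular} if its Euclidean
norm is $\prec N$ and its derivative has operator norm $\prec1$. If an array $F$
is regular and odd, it has mean zero, and the Gaussian Poincar\'e inequality shows
that its covariance matrix has norm $\prec1$. Thus $|F|_\infty\prec1$ and
$\|\E FF^\T\|\prec N$, with $F$ viewed as an $r\times c$ matrix. Each entry of
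$FF^\T$ has variance $\prec N$, again by the Poincar\'e inequality, so
$\|FF^\T\|_F\prec N^{3/2}$.

For a single observation, $h=-L(C^{1/2}\xi\circ C^{-1/2}\xi-\one)$. With $\xi$
viewed as an $r\times c$ matrix, $G=|\xi|^2I/q-\xi\xi^\T/c$,
$H=I-\xi^\T\xi/r$, and $\|\xi\|\prec\sqrt N$. It follows that
$|h|_\infty,\|G\|,\|H\|\prec1$ and that $X$, $I\otimes G$, and $H\otimes I$ are
regular. Any product $Y$ of these matrices and their transposes is then regular,
with $\|Y\|\prec1$. By the product rule, $X\xi'=C^{-1/2}(h\circ C^{1/2}\xi')$,
$G\xi'$, and $\xi'H$ are regular and odd, whether or not $\xi'=\xi$.

The kernels of $f$ are sums of terms $\tr Y$ and $\xi^\T Y\xi$, which are
$\prec N^2$. Up to bounded linear maps, those of $\nabla f$ are sums of terms
\[
 Y,\qquad C^{1/2}\xi\circ C^{-1/2}Y\xi,\qquad c^{-1/2}FH'F'^\T,\qquad r^{-1/2}F^\T G'F',
\]
where $F$ and $F'$ have the form $\xi$ or $X\xi$, $H'\in\{I,H\}$, and
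$G'\in\{I,G\}$. These are all $\prec N$. In $\nabla_h\psi_3$, the vectors $Y\xi$
are regular and odd, so every entry of a kernel is $\prec1$.

Each term in a kernel of $V_3$ is an inner product of two regular maps, so its
variance is $\prec N^2$. Each term in a kernel of $V_4$ is a bounded bilinear form
in two maps with norms $\prec N$ and derivatives $\prec\sqrt N$. The factor
$\sqrt N$ covers products such as $ZX\xi$ and $c^{-1/2}F\xi^\T$, in which a factor
with norm $\prec N$ multiplies one with derivative $\prec N^{-1/2}$. Hence
$\var(V_3)\prec N^2/m^3$ and $\var(V_4)\prec N^3/m^4$, which suffices since
$m\ge N/2$.
\end{proof}

\subsection{The shift}
\begin{lemma}\label{lem:mean}
$m^2\E(V_3+V_4)=\beta+o(N^2)$ and $m^2\E|g|^2=O(N^2)$.
\end{lemma}

\begin{proof}
Write $\simeq$ for equality up to $o(N^2)$. Multiplying by $m^2$ amounts to using
the rules
\[
 \E\{\tr(U\cE)\cE\}=U+U^\T,\qquad\E\prod_{i=1}^3\tr(U_i\cE)=8\tr(U_1U_2U_3),
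\]
the second for symmetric $U_i$. By Lemma~\ref{lem:moments}, fourth moments may be
computed by summing over pairings.

Choose $h_1,\dots,h_\nu\in\cH$ orthonormal for $I+M_*$, so that
$\sum h_ah_a^\T=L$. Put $X_a=X(h_a)$ and $\bar X_a=X_a+X_a^\T$. Let $\{Z_s\}$ be
an orthonormal basis of $\cT$ consisting of matrices $H\otimes I$ and matrices
$I\otimes G$ with $\tr G=0$. Then
\[
 X=-\sum_az_aX_a,\quad z_a=\tr(X_a\cE),\qquad Z=-\sum_s\tr(Z_s\cE)Z_s .
\]
The $z_a$ are uncorrelated with unit variance, and $X$, $G$, and $H$ are mutually
uncorrelated. Also, $\sum X_a^2=X(\mu)$, $\sum X_aX_a^\T=\Omega$, and
$\tr\Omega=\nu-l_1$. Let $\Gamma=X(\mu)+X(\mu)^\T+\Omega$.

\emph{Sums involving $\cT$.} One has $\sum Z_s^2=\tau I/2$ and, with any of the
$X_a$ possibly transposed,
\begin{equation}\label{eq:incoh}
 \Big\|\sum_sZ_sX_aZ_s\Big\|_F\lesssim\frac1N,\quad
 \sum_{s,s'}\{\tr(Z_sZ_{s'}X_a)\}^2\lesssim\frac1q,\quad
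 \sum_{s,a,b}\{\tr(Z_sX_aX_b)\}^2\lesssim N .
\end{equation}
Indeed, an orthonormal basis of the symmetric matrices satisfies
$\sum U_sYU_s=\{\tr(Y)I+Y^\T\}/2$. This gives the identity and, since the partial
traces of $X_a$ vanish, the first bound. In the second bound only products from
different factors contribute, and these are orthogonal with squared norm $1/q$.
In the third, $L\preceq I$ allows the $h_a$ to be replaced by the standard basis
of $\R^q$. Each product is then an entry of $C$, $C^{-1}$, or $I$ times a bounded
rank-one matrix. The projection of the latter on $\cT$ has norm $O(N^{-1/2})$,
since unit elements of $\cT$ have spectral norm of that order. In particular,
\begin{equation}\label{eq:mainvar}
 \sum_{s,a}\var\tr(Z_sX_a\cE)\simeq\tau(\nu-l_1)/2 .
\end{equation}

\emph{Sums not involving $\cT$.} Let $t_{abd}=\tr(X_aX_bX_d)$ and
$u_{abd}=\tr(X_aX_bX_d^\T)$, and put
\[
 l_4=\sum_{i,i'}L_{ii'}^2(M_*)_{ii'},\qquad
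 l_5=\sum_{a,b}\var\tr(X_b^\T X_a\cE)\le2\|\Omega\|_F^2 .
\]
Use \eqref{eq:X}, $LM_*=\Pi_\cH-L$, and the fact that $I-\Pi_\cH$ has entries
$O(1/N)$. This gives $\sum t_{abd}^2=l_3$, $\tr\{X(\mu)\Omega\}\simeq l_1-l_2$, and
\begin{align*}
 \sum t_{abd}u_{abd}&=\sum L_{ii'}^2(LM_*)_{ii'}\simeq l_2-l_3,\\
 \sum u_{abd}^2&=\sum L_{ii'}^2(M_*LM_*)_{ii'}\simeq l_4-l_2+l_3,\\
 \sum u_{abd}u_{adb}&=\sum L_{ii'}(LM_*)_{ii'}^2\simeq l_1-2l_2+l_3 .
\end{align*}

\emph{The means of $\psi_3$ and $\psi_4$.} By \eqref{eq:incoh}, the second and
third terms of $\psi_3$ have negligible means. For the others,
\begin{align*}
 \E\tr(ZX\cE)&=2\sum_{s,a}\tr\{Z_s\bar X_a(Z_sX_a+X_a^\T Z_s)\}\simeq\tau\nu,\\
 \E\tr(X\cE X^\T)&=\sum_{a,b}\tr\{\bar X_a\bar X_b(X_b^\T X_a+X_a^\T X_b)\}
 \simeq4(l_1-l_2)+\mu^\T M_*\mu+l_4+l_5,\\
 \E\tr X^3&=-\sum t_{abd}(2t_{abd}+6u_{abd})\simeq4l_3-6l_2 .
\end{align*}
The first two terms of $\psi_4$ have mean zero, and the third has negligible mean
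by \eqref{eq:incoh}. The last has mean $3l_2/2$. Thus
\begin{equation}\label{eq:m1}
 -\E(\psi_3+\psi_4)\simeq-2\tau\nu-4l_1-\tfrac32l_2+\tfrac83l_3-l_4-l_5-\mu^\T M_*\mu .
\end{equation}

\emph{The gradient in $h$.} The second term of $V_4$ is $\sum g_a^2$, where
\[
 g_a=\tr(ZX_a\cE)+\tr\{(H\otimes G)X_a\}+\tr(ZX_aX^\T)
 +\{\tr(X_a\cE X^\T)-\tr(X_aX^2)\}.
\]
By \eqref{eq:incoh}, the second and third summands are negligible, as is the
covariance between the first and the last. The first has mean zero and contributes
$\tau(\nu-l_1)$, by \eqref{eq:mainvar}. The last has mean $-\tr(X_a\Gamma)$. It
equals $-\sum_bz_bW_{ab}$, where $W_{ab}=\tr(X_b^\T X_a\cE)+\sum_dt_{abd}z_d$ and
$\E(W_{ab}z_d)=u_{adb}+u_{bda}+t_{abd}$. Its variances therefore sum to
\[
 \sum\var(W_{ab})+\sum\E(W_{ab}z_d)\E(W_{ad}z_b)
 \simeq(l_5+4l_2-3l_3)+(l_4+3l_1-3l_2+l_3).
\]
Hence
\begin{equation}\label{eq:m2}
 \E\sum g_a^2\simeq\tau(\nu-l_1)+3l_1+l_2-2l_3+l_4+l_5+\sum\{\tr(X_a\Gamma)\}^2 .
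\end{equation}

\emph{The gradients in $Z$.} By \eqref{eq:incoh}, $\nabla_Z\psi_3$ equals
$\Pi_\cT(X\cE+\cE X^\T+XX^\T)$ plus a centered term with bounded second moment.
Its mean is $-\Pi_\cT\Gamma$, and by \eqref{eq:incoh} and \eqref{eq:mainvar} its
total variance is $\simeq2\tau(\nu-l_1)$. The vector $\nabla_Z\chi_3$ has mean
$-\E Z^2=-\tau I$. Its second moment is $O(N^2)$, because $G$ and $H$ have bounded
spectral moments and there are $O(N^4)$ mixed products $Z_sZ_{s'}$, each with
squared norm $1/q$. Every term of $\nabla_Z\chi_3$ has a factor $G$ or $H$. So it
is correlated only with the part of $\nabla_Z\psi_3$ that is bilinear in $(X,Z)$,
and this part has bounded second moment by \eqref{eq:incoh}. Since
$\tr\Gamma=\nu+l_1$, the last two terms of $V_4$ have total mean
\begin{equation}\label{eq:m3}
 \simeq\tfrac12\|\Pi_\cT\Gamma\|_F^2+\tau(\nu-l_1)+\tau(\nu+l_1).
\end{equation}

\emph{Collecting terms.} The terms containing $\Gamma$ add up to half the squared
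norm of its projection on $\cT\oplus\operatorname{span}\{\bar X_a\}$. This space
contains $X(\mu)+X(\mu)^\T$, and $\tr(X_a\Omega)=-h_a^\T\mu$. Their sum is thus
\[
 \simeq\mu^\T M_*\mu+l_2+2(l_1-l_2)+\mu^\T L\mu+\tfrac12\|\Pi_\cT\Omega\|_F^2 .
\]
Adding \eqref{eq:m1}--\eqref{eq:m3} gives \eqref{eq:beta}. Since
$\|\Omega\|\lesssim1$, all the second moments above are $O(N^2)$.
\end{proof}

\subsection{The limit and the bootstrap}
\begin{proof}[Proof of Theorem~\ref{thm:lr}]
By \eqref{eq:X} and $\|X\|_F^2\ge\tr X^2$, one has $M_*\succeq I$, and hence
$0\preceq L\preceq\Pi_\cH/2$. Thus $l_1\le\nu/2$, $l_2\le l_1/2$, and $l_3\ge0$,
which gives $\beta\ge\tau\nu/2$. Every term of \eqref{eq:beta} is $O(N^2)$.

Call $\vartheta$ small if $|h|_\infty+\|G\|+\|H\|=o_P(1)$. By Lemma~\ref{lem:orth}
and \eqref{eq:mask}, $\nabla^2f=\cF+o_P(1)$ in operator norm, uniformly on segments
between small points. At $\vartheta_1$, the three norms are $\prec m^{-1/2}$. This
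bounds the Taylor remainders of the logarithms, so Lemma~\ref{lem:moments} gives
\[
 \nabla f(\vartheta_1)=g+o_P(N/m),\qquad
 f(0,-\Pi_\cT\cE)-f(\vartheta_1)=V_2-\psi_3-\psi_4+o_P(N/m).
\]
By Lemma~\ref{lem:mean}, $|g|=O_P(N/m)=O_P(1)$.

The point $\vartheta_2=\vartheta_1-\cF^{-1}g$ is also small. For $G$ and $H$ this
follows from $|g|=O_P(1)$. For $h$, note that $M_*$ has bounded absolute row sums,
by the Cauchy--Schwarz inequality, and so does $\Pi_\cH$. Approximating
$(1+t)^{-1}$ by a polynomial on the spectrum of $M_*$ gives, for every $\eta>0$, a
constant $K_\eta$ with $|Lx|_\infty\le K_\eta|x|_\infty+\eta|x|$. Apply this to
$x=\nabla_h\psi_3$, using Lemma~\ref{lem:moments}.

It follows that $\nabla f(\vartheta_2)=o_P(N/m)$. By Lemma~\ref{lem:compare}, the
global minimizer of $f$ is within $o_P(N/m)$ of $\vartheta_2$. It is therefore
small, and
\[
 \min f=f(\vartheta_1)-\tfrac12\langle g,\cF^{-1}g\rangle+o_P(N/m).
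\]
In the null model, the ball of radius $N^{1/4}$ around $-\Pi_\cT\cE$ consists of
small points, and the gradient at its center is $\nabla_Z\chi_3+o_P(N/m)=O_P(1)$.
The ball thus contains a strict local minimizer. It is the unique global one,
because the null objective is geodesically convex \citep{wiesel}. Hence
\[
 \min_{h=0}f=f(0,-\Pi_\cT\cE)-\tfrac12\|\nabla_Z\chi_3\|_F^2+o_P(N/m).
\]
Subtracting, and using Lemmas~\ref{lem:moments} and~\ref{lem:mean}, gives
\[
 (m/n)\Lambda=m(V_2+V_3+V_4)+o_P(N)=mV_2+\beta/m+o_P(N).
\]

Finally, $mV_2=m^{-1}|\sum_i\zeta_i|^2$, where the vectors
$\zeta_i=(\xi_i^\T X_a\xi_i)_{a\le\nu}$ are independent and centered, with identity
covariance matrix. They are regular, so $\var(|\zeta_1|^2)\prec N^2$ and
$m^{-1}\sum|\zeta_i|^2=\nu+o_P(N)$. The rest is a degenerate $U$-statistic with
kernel $k(\zeta_1,\zeta_2)=\zeta_1^\T\zeta_2$. By Theorem 1 of \citet{hall}, such a
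statistic is asymptotically normal if
$(\E k_2^2+m^{-1}\E k^4)/(\E k^2)^2\to0$, where
$k_2(x,y)=\E\{k(\zeta_1,x)k(\zeta_1,y)\}$. Here $k_2=k$, $\E k^2=\nu$, and
$\E k^4=O(\nu^2)$ by hypercontractivity. Thus $(mV_2-\nu)/\sqrt{2\nu}\to\rN(0,1)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:tests}]
Under the null hypothesis, the distribution of $\Lambda$ depends on the parameters
only through $(P,Q)$. Theorem~\ref{thm:lr} holds along arbitrary sequences, so its
normal approximation is uniform, in Kolmogorov distance, over all factors
satisfying \eqref{eq:assume} with constants $\epsilon/2$ and $2\kappa$.

The preceding proof shows that the null estimates of $P$ and $Q$ are consistent in
spectral norm. On well-conditioned factors, $\beta/N^2$ is Lipschitz in that norm
by \eqref{eq:beta}. So is $\delta_*/N$, because
\[
 |\Pi_{R^{1/2}O_s}\xi|=\sup_{0\ne z\in O_s}(\xi^\T R^{1/2}z)_+/|R^{1/2}z| .
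\]
With probability tending to one, the fitted factors therefore satisfy
\eqref{eq:assume} with the modified constants. The fitted value of $\beta/m$
differs from the true one by $o_P(N^2/m)=o_P(\sqrt\nu)$. This proves the first
claim in (i). The second follows since the limiting distribution function is
continuous and strictly increasing.

For (ii), the chi-squared critical value is $\nu+\{z_\alpha+o(1)\}\sqrt{2\nu}$,
and Theorem~\ref{thm:lr} gives the formula. For large $N$, the normal cutoff in
that formula is below $z_\alpha$ by an amount of exact order $N/m+pN/n$. This
tends to zero if and only if $(p+1)N/n\to0$.
\end{proof}

\end{appendices}
\end{document}
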